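# Almost Weighted Envy-Freeness With Bounded Subsidies: The Trade-off Between Envy and Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible items are divided among agents with different entitlements, exact **weighted envy-freeness (WEF)** can require a subsidy per agent that grows with the number of agents. We ask how much money is needed to remove *almost* all of the envy.

Assume additive valuations, item values in $[0,1]$, and real entitlements of at least $1$. For every $\delta\in(0,1]$, a subsidy of at most $1+\frac1{8\delta}$ per unit of entitlement brings all weighted envy down to $\delta$, whatever the numbers of agents and items. Some instances need $\frac1{16\delta}-\frac12$. For envy within a factor $1+\varepsilon$, the worst-case subsidy per unit is $\Theta(1/\sqrt\varepsilon)$ as $\varepsilon\to0$. For every finite set of permitted entitlements, with the number of agents unrestricted, we determine the worst-case subsidy for envy $\delta$ up to absolute multiplicative and additive constants. Each upper bound comes from a single maximum-weight matching.

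## 1 Introduction

Partners who dissolve a firm may hold different numbers of shares. A division is *weighted envy-free* if no partner thinks that another has received more per share. With indivisible items this may be impossible, so a third party is allowed to add money. Throughout, the units are chosen so that every item is worth at most $1$ and every entitlement, or *weight*, is at least $1$.

With equal weights and additive valuations, a subsidy of $1$ per agent removes all envy [4]. Klein Elmalem, Gonen and Segal-Halevi [1] extended this to integer weights, where agent $i$ needs at most $w_i/\gcd(\mathbf w)$. That bound is very sensitive to the weights, and some sensitivity is unavoidable. The following example is a version of a construction in [2].

**Example 1.1.** There are $n$ agents and $n^2$ identical items. For a small $\eta>0$, agent $i$ has weight $1+(i-1)\eta$ and values each item at $1-(n-i)\eta$.

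Adding the WEF conditions between $i$ and $i+1$ shows that $i+1$ must get at least as many items per unit of weight as $i$. So $i+1$ gets strictly more items than $i$, unless $i$ gets none. Agent $n$ therefore gets at least $n+(n-1)/2$ items. As $\eta\to0$, compensating the others costs at least $n(n-1)/2-o(1)$.

On the other hand, giving everyone $n$ items and no money leaves weighted envy at most $n^2\eta$.

Here a quadratic subsidy is spent on a negligible amount of envy. At the other extreme, weighted envy at most $1$ is always attainable with no money [5]. This suggests our question.

> How much subsidy is needed to bring all weighted envy down to $\delta$? Is there a bound per unit of entitlement that depends on $\delta$ alone?

### 1.1 Related Work

**Equal entitlements.** Halpern and Shah [3] initiated the study of worst-case subsidies. Brustle et al. [4] proved the bound of $1$ per agent by iterated matching. Lu, Mackenzie and Suzuki [6] simplified the proof and extended the bound to mixtures of goods and chores.

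**Different entitlements.** Chakraborty et al. [5] showed that a picking sequence attains weighted envy-freeness up to one item. In our units this bounds the envy by $1$.

**Different entitlements with subsidies.** The closest works are [1] and its successor [2]. The latter shows that nearly equal weights can force a total subsidy of $\Omega(n^2)$. It also proposes a different relaxation of WEF for limited budgets. Recent papers treat weighted proportionality with subsidies [7] and the connection between subsidies and fair lotteries [8].

One approximate guarantee follows directly from [1]. If $1/\varepsilon$ is an integer, rounding the weights down to multiples of $\varepsilon$ gives envy within a factor $1+\varepsilon$, at a cost of $1/\varepsilon$ per unit. The resulting bound on additive envy grows with the number of items. We know of no earlier bound, for arbitrary weights and small $\delta$, that depends on $\delta$ alone.

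**Techniques.** We use assignment prices [9], position-weighted slots as in scheduling [10], and the time points $k/w_i$ of weighted picking sequences [5]. Exponential prices are familiar from online algorithms [11]. Lemma 3.7 is a price version of the telescoping argument in [4, 6]. Our lower bounds use the convex indirect utility function of mechanism design [12].

### 1.2 Our Results

Section 3 shows that $1+\frac1{8\delta}$ per unit of entitlement always suffices, for $0<\delta\le1$. As $\delta\to0$, this is optimal within a factor $2+o(1)$, even for identical items and two nearly equal weights.

Section 4 fixes a finite set $E$ of permitted weights, with smallest element $1$. An explicit arithmetic quantity $\Lambda(E,\delta)$ determines the worst-case subsidy up to absolute constants. At $\delta=0$ it is the gcd parameter of [1]. As $\delta\to0$, the worst-case subsidy per unit is

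- bounded for $E=\{1,3/2\}$;
- $\Theta\big(\frac1{\delta\log(1/\delta)}\big)$ for $E=\{1,\sqrt2\}$;
- $\Theta(1/\delta)$ for $E=\{1,\sqrt2,\sqrt3\}$.

Section 5 improves the $1/\varepsilon$ obtained by rounding to $1+1/\sqrt{8\varepsilon}$, and shows that this order is optimal. For example, less than $4.6$ per unit keeps all envy within one percent.

**Table 1.** Worst-case total subsidy divided by total weight, for additive valuations and an unrestricted number of agents. New results are in bold.

| Weights | Envy allowed | Lower bound | Upper bound |
|---|---|---|---|
| All equal to $1$ | none | $1$ [3] | $1$ [4] |
| Arbitrary | none | unbounded [2] | |
| Arbitrary | $\delta\in(0,1]$ | $\frac1{16\delta}-\frac12$ **(3.3)** | $1+\frac1{8\delta}$ **(3.9)** |
| In a finite set $E$ | $\delta\in[0,1]$ | $\frac{\Lambda(E,\delta)}{768}-2$ **(4.4)** | $8\Lambda(E,\delta)$ **(4.4)** |
| Arbitrary | factor $1+\varepsilon$, $\varepsilon\in(0,1]$ | $\frac1{1216\sqrt\varepsilon}-1$ **(5.1)** | $1+\frac1{\sqrt{8\varepsilon}}$ **(5.2)** |

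## 2 Preliminaries

**Agents and valuations.** There are $n$ agents and a set $M$ of $m$ items. Agent $i$ has an additive valuation $v_i$, with $v_i(o)\in[0,1]$ for every item $o$. A *solution* $(A,\mathbf s)$ consists of a partition $(A_1,\dots,A_n)$ of $M$ into possibly empty bundles, and subsidies $s_i\ge0$.

**Entitlements.** Agent $i$ has a real weight $w_i\ge1$, and $W=\sum_iw_i$. We write $\mathbb Z/w=\{k/w:k\in\mathbb Z\}$, and $\|x\|$ for the distance from $x$ to the nearest integer.

**Envy.** Let
$$U_i(j)=\frac{v_i(A_j)+s_j}{w_j}.$$

**Definition 2.1.** A solution is *$\delta$-WEF* if $U_i(j)\le U_i(i)+\delta$ for all $i,j$. It has *envy ratio at most $1+\varepsilon$* if $U_i(j)\le(1+\varepsilon)U_i(i)$ for all $i,j$.

Thus $0$-WEF is WEF. For unnormalized data with largest item value $V$ and smallest weight $w_{\min}$, both $\delta$ and the subsidy per unit are measured in multiples of $V/w_{\min}$.

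**Standard tools.** We use two facts.

*Assignment duality* [9]. In a bipartite graph with nonnegative edge weights, every maximum-weight matching has nonnegative dual values on the vertices. The values at the ends of an edge sum to at least its weight, with equality on matched edges. Unmatched vertices have value $0$. The matching and the values can be computed in polynomial time.

*Hoeffding's lemma* [13]. For $\lambda\in[0,1]$ and real $z$,
$$1-\lambda+\lambda e^z\le e^{\lambda z+z^2/8}.\tag{1}$$

## 3 Approximate WEF Solutions for Arbitrary Entitlements

We first prove the lower bound, and then give an algorithm that nearly attains it.

### 3.1 A lower bound

All our lower bounds use one family of instances. Its parameters are a finite set $E$ of weights with $\min E=1$, and numbers $\gamma\in(0,\frac12)$, $\tau>0$ and $\theta\in(0,1)$.

A *test instance* has $m$ identical items, and $v_i$ denotes agent $i$'s value for one item. Choose a finite set $G\subseteq[2\gamma,1]$ that comes within $\tau/2$ of every point of $[2\gamma,1]$. For each $w\in E$ and $x\in G$, include an agent with weight $w$ and value $x$. Then add a *crowd* of agents with weight $1$ and value $\gamma$, large enough to hold at least a fraction $\theta$ of the total weight.

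Fix a $\delta$-WEF solution. Put $y_j=|A_j|/w_j\in\mathbb Z/w_j$ and $p_j=s_j/w_j$. The weighted averages of these quantities are $\bar y=m/W$ and $\bar p=\sum_js_j/W$. Define the convex piecewise-linear function
$$\varphi(x)=\max_j\,(xy_j+p_j).$$
The $\delta$-WEF condition says that
$$v_iy_i+p_i\ge\varphi(v_i)-\delta\quad\text{for every }i.\tag{2}$$

The first lemma locates the slopes of $\varphi$ and shows that each change of slope costs money.

**Lemma 3.1.**

(a) Every slope of $\varphi$ on $[2\gamma,1]$ is within $(\bar p/\theta+2\delta)/\gamma$ of $\bar y$.

(b) Let $b_1<\dots<b_r$ be the breakpoints of $\varphi$ in $(2\gamma,1)$, and let the slope increase by $J_l$ at $b_l$. Then $\bar p/\theta\ge\sum_lb_lJ_l-2\delta$.

*Proof.* Let $y^*=\max_jy_j\ge\bar y$. Since $\varphi(v_i)\ge v_iy^*$ and $v_i\ge\gamma$, inequality (2) gives
$$y^*-y_i\le(p_i+\delta)/\gamma\quad\text{for every }i.\tag{3}$$
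Averaging yields $y^*\le\bar y+(\bar p+\delta)/\gamma$, which implies the upper bound in (a).

Some crowd agent $z$ has $p_z\le\bar p/\theta$. By (3), $y_z\ge\bar y-(\bar p/\theta+\delta)/\gamma$. Suppose that the line of agent $j$ attains $\varphi$ at some $x\ge2\gamma$. Then
$$xy_j+p_j\ge xy_z+p_z,\qquad \gamma y_z+p_z\ge\gamma y_j+p_j-\delta.\tag{4}$$
Adding these gives $(x-\gamma)(y_j-y_z)\ge-\delta$, so $y_j\ge y_z-\delta/\gamma$. This completes (a).

For (b), let $j$ be an agent whose line coincides with $\varphi$ just to the right of $2\gamma$. The second inequality in (4) and $y_j\ge y_z-\delta/\gamma$ give $p_z\ge p_j-2\delta$. At $b_l$, the intercept of the maximizing line falls by $b_lJ_l$. All intercepts are nonnegative, so $p_j\ge\sum_lb_lJ_l$. ∎

The second lemma shows that $\varphi$ cannot stay long at slopes that one of the weights is unable to realize.

**Lemma 3.2.** Let $w\in E$, and let $Y$ be an interval, possibly a single point, at distance at least $d>0$ from $\mathbb Z/w$. The part of $[2\gamma,1]$ on which the slope of $\varphi$ lies in $Y$ has length at most $2\delta/d+\tau$.

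*Proof.* By convexity, that part is an interval $[x_0,x_1]$, up to finitely many points. Assume $x_1-x_0>\tau$. Choose an agent $i$ of weight $w$ whose value is within $\tau/2$ of the midpoint.

The function $g(x)=\varphi(x)-xy_i-p_i$ is nonnegative, and $g(v_i)\le\delta$. Since $y_i\in\mathbb Z/w$, the slope of $g$ on $[x_0,x_1]$ is either always at least $d$ or always at most $-d$. Moving from $v_i$ to the endpoint where $g$ is smaller gives $\delta\ge d(x_1-x_0-\tau)/2$. ∎

**Theorem 3.3.** For every $\delta>0$ there is an instance in which every $\delta$-WEF solution has total subsidy at least $\left(\frac1{16\delta}-\frac12\right)W$. The instance has identical items and only two weights, which can be taken arbitrarily close to $1$.

*Proof.* We may assume $\delta<1/8$, since otherwise the bound is trivial. Fix a small $\xi>0$, and then a large integer $T$. Take a test instance with
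$$E=\{1,w\},\quad w=1+\tfrac1{2T},\quad\gamma=\tau=\xi,\quad\theta=1-\xi,\quad m=\lfloor TW\rfloor.$$
It suffices to consider a $\delta$-WEF solution with $\bar p\le1/(16\delta)$.

By Lemma 3.1(a), every slope $y$ of $\varphi$ on $[2\xi,1]$ satisfies $|y-T|\le D$, where $D$ depends only on $\delta$ and $\xi$. Hence $wy-y$ is within $D/(2T)$ of $\frac12$. One of $y$ and $wy$ is an integer, so the other is nearly halfway between two integers.

Put $d=\frac12-\xi$. For large $T$, each such slope therefore belongs to one of $\mathbb Z$ and $\mathbb Z/w$, and has distance at least $d$ from the other. In particular, every jump satisfies $J_l\ge d$. By Lemma 3.2, every linear piece of $\varphi$ in $[2\xi,1]$ has length at most $\ell=2\delta/d+\xi$.

With $b_0=2\xi$ and $b_{r+1}=1$, we get
$$1-4\xi^2=\sum_{l=0}^r(b_{l+1}^2-b_l^2)\le\ell\Big(1+2\xi+2\sum_{l=1}^rb_l\Big).$$
Lemma 3.1(b) now gives
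$$\bar p\ge(1-\xi)\left[d\left(\frac{1-4\xi^2}{2\ell}-\frac12-\xi\right)-2\delta\right].$$
As $\xi\to0$, the right side tends to $\frac1{16\delta}-\frac14-2\delta$, which exceeds $\frac1{16\delta}-\frac12$. ∎

### 3.2 Computing an approximate WEF solution

The algorithm runs a market in which each further item costs an agent a larger multiple of its price. The multipliers come from one function common to all agents, which agent $i$ traverses in steps of $1/w_i$.

**Definition 3.4.** A *tariff* is a convex, strictly increasing function $F:[0,\infty)\to\mathbb R$. Its *multipliers* are
$$a_{i,k}=w_i\left(F\Big(\frac k{w_i}\Big)-F\Big(\frac{k-1}{w_i}\Big)\right),\qquad k\ge1.$$
Let $F_i$ be the function that agrees with $F$ at the points $k/w_i$ and is linear between them. Its successive slopes are $0<a_{i,1}\le a_{i,2}\le\cdots$.

**Algorithm 1: Discounted Matching**

*Input:* an instance and a tariff $F$.

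1. Give each agent $i$ the slots $(i,1),\dots,(i,m+1)$. Join slot $(i,k)$ to each item $o$ by an edge of weight $v_i(o)/a_{i,k}$.
2. Compute a maximum-weight matching that covers all items, together with dual values. Call the dual value $q(o)$ of item $o$ its *price*.
3. Let $A_i$ be the set of items matched to the slots of $i$. Let $q_{i,1}\ge q_{i,2}\ge\cdots$ list their prices, followed by zeros.
4. Set $r_i=\frac1{w_i}\sum_ka_{i,k}q_{i,k}$ and $s_i=w_i(\max_jr_j-r_i)$. Return $(A,\mathbf s)$.

The matching in Step 2 exists because the edge weights are nonnegative and there are more slots than items.

**Example 3.5.** Take weights $1$ and $2$, two items worth $1$ to both agents, and $F(t)=4^t$. The multipliers are $3,12,48$ for agent 1 and $2,4,8$ for agent 2. Each agent receives one item, and $q=\frac13$ is a valid price for both items. Then $\mathbf r=(1,\frac13)$ and $\mathbf s=(0,\frac43)$. The remaining weighted envy is $\frac16$.

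For the analysis, introduce a null item $\bot$ with value $0$ and price $0$.

**Lemma 3.6.** For each agent $i$ there is a sequence $o_{i,1},o_{i,2},\dots$ that contains every item of $A_i$ once and is otherwise $\bot$, such that $q(o_{i,k})=q_{i,k}$ and
$$v_i(o_{i,k})-a_{i,k}\,q(o_{i,k})\ge v_i(o)-a_{i,k}\,q(o)\tag{5}$$
for all $k\ge1$ and $o\in M\cup\{\bot\}$.

*Proof.* Start with the contents of the slots of $i$, using $\bot$ for unmatched slots and for $k>m+1$. Duality gives (5) for $k\le m+1$. Some slot $(i,k')$ is unmatched. So for $k>m+1$ we have $v_i(o)\le a_{i,k'}q(o)\le a_{i,k}q(o)$, and (5) holds there too.

It remains to sort the first $m+1$ entries by price. For $k<l$, adding two instances of (5) gives
$$(a_{i,l}-a_{i,k})\big(q(o_{i,k})-q(o_{i,l})\big)\ge0.$$
Two entries that are out of order thus have equal multipliers, and exchanging them preserves (5). ∎

Let $\Delta_{j,k}=q_{j,k}-q_{j,k+1}\ge0$. This is zero for $k>m$.

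**Lemma 3.7.** Every agent $j$ satisfies $\sum_{k=1}^ma_{j,k}\Delta_{j,k}\le1$.

*Proof.* Apply (5) with $o=o_{j,k+1}$ to get $a_{j,k}\Delta_{j,k}\le v_j(o_{j,k})-v_j(o_{j,k+1})$. The sum telescopes to at most $v_j(o_{j,1})\le1$. ∎

The next proposition reduces the whole problem to two inequalities about the tariff.

**Proposition 3.8.** Let $P>0$ and $\delta\ge0$. Suppose that, for all agents $i,j$ and all $1\le k\le m$,
$$F(k/w_j)-F(0)\le P\,a_{j,k},\tag{6}$$
$$F_i(k/w_j)-F(k/w_j)\le\delta\,a_{j,k}.\tag{7}$$
Then Algorithm 1 returns a $\delta$-WEF solution with $0\le r_j\le P$ and $s_j\le Pw_j$ for every $j$.

*Proof.* For $t>0$, put $o_j(t)=o_{j,\lceil w_jt\rceil}$. Then
$$\int_0^\infty v_i(o_j(t))\,dt=\frac{v_i(A_j)}{w_j},\qquad q(o_j(t))=\sum_k\Delta_{j,k}\,\mathbf 1[t\le k/w_j].$$
The second identity implies
$$\int_0^\infty F_i'(t)\,q(o_j(t))\,dt=\sum_k\Delta_{j,k}\big(F_i(k/w_j)-F(0)\big).\tag{8}$$
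When $i=j$, the left side is $r_j$. Therefore
$$r_j=\sum_k\Delta_{j,k}\big(F(k/w_j)-F(0)\big).$$
By (6) and Lemma 3.7, $0\le r_j\le P$, and hence $s_j\le Pw_j$. By (7) and Lemma 3.7, the quantity in (8) is at most $r_j+\delta$ for every $i$.

For almost every $t$ we have $F_i'(t)=a_{i,\lceil w_it\rceil}$, so (5) gives
$$v_i(o_i(t))-F_i'(t)\,q(o_i(t))\ge v_i(o_j(t))-F_i'(t)\,q(o_j(t)).$$
Integrating,
$$\frac{v_i(A_i)}{w_i}-r_i\ge\frac{v_i(A_j)}{w_j}-r_j-\delta.$$
Adding $\max_lr_l$ to both sides yields $U_i(i)\ge U_i(j)-\delta$. ∎

An exponential tariff now gives the main theorem.

**Theorem 3.9.** For additive valuations with item values in $[0,1]$, arbitrary real weights $w_i\ge1$, and $0<\delta\le1$, Algorithm 1 with $F(t)=(1+8\delta)^t$ returns a $\delta$-WEF solution with
$$s_i\le\Big(1+\frac1{8\delta}\Big)w_i\quad\text{for every }i.$$
The total subsidy is at most $\left(1+\frac1{8\delta}\right)(W-1)$.

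*Proof.* Let $\kappa=1+8\delta$, $h=\log\kappa$, and $P=\frac\kappa{\kappa-1}=1+\frac1{8\delta}$.

The function $t\mapsto1-\kappa^{-t}$ is concave and vanishes at $0$. Since $w_j\ge1$,
$$a_{j,k}=w_j\big(1-\kappa^{-1/w_j}\big)F(k/w_j)\ge(1-\kappa^{-1})F(k/w_j)=\frac{F(k/w_j)}P.\tag{9}$$
This proves (6).

Write $t=(l+\lambda)/w_i$ with $l$ an integer and $\lambda\in[0,1]$. By (1),
$$F_i(t)=\kappa^{l/w_i}\big(1-\lambda+\lambda e^{h/w_i}\big)\le e^{h^2/8}F(t).$$
For $0\le z\le\frac34$, the exponential series gives $e^z-1\le z+\frac{z^2/2}{1-z/3}\le z+\frac23z^2$. Since $h\le\log9$, this applies to $z=h^2/8$, and so
$$e^{h^2/8}-1\le\frac{h^2}8+\frac{h^4}{96}\le\frac{\cosh h-1}4=\frac{(\kappa-1)^2}{8\kappa}=\frac\delta P.$$
Thus $F_i-F\le\delta F/P$, which together with (9) proves (7).

Proposition 3.8 applies. The total bound follows because an agent with the largest $r_i$ receives no subsidy. ∎

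**Remark 3.10 (precision).** For rational input, the guarantees of Theorem 3.9 can be attained up to an additive $2^{-b}$ in time polynomial in $b$ and the input size. The algorithm and conditions (6)–(7) involve $F$ at polynomially many points of $[0,m+1]$. Round these values up by at most $\zeta$, take their lower convex hull, and extend it linearly. The resulting rational tariff is within $\zeta$ of $F$ at those points. Since $a_{j,k}\ge1/P$, for small $\zeta$ the constants in (6)–(7) increase by $O(\zeta P^2\max_iw_i)$.

## 4 Approximate WEF Solutions for a Given Set of Entitlements

The weights in Theorem 3.3 depend on $\delta$. We now fix a finite set $E$ with $\min E=1$. Let $S(E,\delta)$ be the supremum, over all instances with weights in $E$, of the least value of $\sum_is_i/W$ in a $\delta$-WEF solution. Both $n$ and $m$ are unrestricted.

Suppose that an agent of weight $1$ holds $k$ identical items. The following quantity measures how far the other weights may be from matching that level:
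$$d_k=\max_{w\in E}\operatorname{dist}(k,\mathbb Z/w)=\max_{w\in E}\frac{\|kw\|}w\le\frac12.$$

**Definition 4.1.** For $\delta\ge0$, let $\Lambda(E,\delta)$ be the least positive integer $L$ such that
$$\sum_{k\in I}\frac\delta{d_k}\ge1\quad\text{for every set }I\text{ of }L\text{ consecutive positive integers.}$$
Here $\delta/0=\infty$, even for $\delta=0$. If there is no such $L$, then $\Lambda(E,\delta)=\infty$.

Splitting an interval into $c$ blocks shows that, for every positive integer $c$,
$$\Lambda(E,\delta/c)\le c\,\Lambda(E,\delta).\tag{10}$$

We again start with the lower bound.

**Proposition 4.2.** Let $I$ be a set of $K$ consecutive positive integers, with midpoint $c$. Take a test instance with $\gamma=\frac14$, $\theta=\frac12$, $\tau=\frac1{12K}$, and $m$ an integer nearest to $cW$. If $\sum_{k\in I}\delta/d_k<\frac1{48}$, then every $\delta$-WEF solution satisfies
$$\bar p>\frac{K-1}{16}-\delta.$$

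*Proof.* Suppose not. By Lemma 3.1(a), every slope of $\varphi$ on $[\frac12,1]$ is within $8(\bar p+\delta)\le(K-1)/2$ of $\bar y$. As $|\bar y-c|\le\frac12$, all these slopes lie in $\bigcup_{k\in I}[k-\frac12,k+\frac12]$.

The hypothesis implies $d_k>0$ for $k\in I$. Cut $[k-\frac12,k+\frac12]$ into three intervals at the points $k\pm d_k/2$. The two outer intervals have distance $d_k/2$ from $\mathbb Z$. The middle one has distance at least $d_k/2$ from $\mathbb Z/w$, where $w$ attains the maximum defining $d_k$. Applying Lemma 3.2 to all $3K$ intervals gives
$$\frac12\le\sum_{k\in I}3\Big(\frac{4\delta}{d_k}+\tau\Big)<\frac14+\frac14,$$
a contradiction. ∎

For the upper bound, we let the tariff bend most at the integers where $d_k$ is small.

**Proposition 4.3.** Let $\Lambda=\Lambda(E,\delta)$ be finite. Every instance with weights in $E$ has a $\delta$-WEF solution with $s_i\le8\Lambda w_i$ for all $i$. For rational input, it can be computed in polynomial time.

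*Proof.* Define
$$\rho_k=\min\Big\{1,\frac\delta{2d_k}\Big\},\qquad\sigma_0=\sigma_1=1,\qquad\sigma_{k+1}=(1+\rho_k)\sigma_k\quad(k\ge1).$$
Let $F(0)=0$, and let $F$ have slope $\sigma_k$ on $[k-1,k]$.

By (10), any $2\Lambda$ consecutive values $\rho_k$ sum to at least $1$. Hence $\sigma_{k+2\Lambda}\ge2\sigma_k$ for $k\ge1$. Summing backwards in blocks of length $2\Lambda$ gives
$$F(k)=\sigma_1+\dots+\sigma_k\le4\Lambda\sigma_k.$$

Fix $t=l/w_j$ with $l\ge1$. The multiplier $a_{j,l}$ is the average slope of $F$ on an interval of length at most $1$ that ends at $t$. Consequently,
$$a_{j,l}\ge\sigma_{k-1}\ge\sigma_k/2\quad\text{for every integer }k\ge1\text{ with }t>k-1.\tag{11}$$
Taking $k=\lceil t\rceil$ gives $F(t)\le8\Lambda a_{j,l}$. This is (6) with $P=8\Lambda$.

For (7), let $x<x'$ be consecutive nonnegative points of $\mathbb Z/w_i$ with $t\in[x,x']$. If $(x,x')$ contains no integer, then $F_i(t)=F(t)$. Otherwise it contains exactly one integer $k$, and $t>k-1$. On $[x,x']$ the difference $F_i-F$ is largest at $k$. Since $\min\{k-x,x'-k\}\le d_k$,
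$$F_i(t)-F(t)\le(\sigma_{k+1}-\sigma_k)\frac{(k-x)(x'-k)}{x'-x}\le\rho_k\sigma_kd_k\le\frac{\delta\sigma_k}2\le\delta a_{j,l},$$
where the last step uses (11). Proposition 3.8 now applies.

The algorithm needs $F$ only on $[0,m+1]$. For rational input, each slope there is a product of at most $m$ rationals of polynomial size. ∎

**Theorem 4.4.** For every finite $E$ with $\min E=1$ and every $\delta\in[0,1]$,
$$\frac{\Lambda(E,\delta)}{768}-2\le S(E,\delta)\le8\Lambda(E,\delta).$$
The lower bound holds already for identical items.

*Proof.* The upper bound is Proposition 4.3. For every positive integer $K<\Lambda(E,48\delta)$, some $K$ consecutive integers satisfy the hypothesis of Proposition 4.2. Hence
$$S(E,\delta)\ge\frac{\Lambda(E,48\delta)-2}{16}-\delta,$$
which also holds trivially if $\Lambda(E,48\delta)=1$. By (10), $\Lambda(E,48\delta)\ge\Lambda(E,\delta)/48$. ∎

If $E$ is obtained by dividing integer weights by their minimum $w_{\min}$, then $d_k=0$ exactly when $w_{\min}/\gcd(\mathbf w)$ divides $k$. So $\Lambda(E,0)=w_{\min}/\gcd(\mathbf w)$, which is the bound of [1] in our units.

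For irrational weights the growth rate depends on Diophantine approximation. A number $\alpha$ is *badly approximable* if $\|k\alpha\|\ge c/k$ for some $c>0$ and all $k\ge1$. Every quadratic irrational has this property.

**Corollary 4.5.** Fix $E$ and let $\delta\to0$. With implied constants depending on $E$:

(a) If all elements of $E$ are rational, then $S(E,\delta)=O(1)$.

(b) If $E=\{1,\alpha\}$ with $\alpha$ badly approximable, then $S(E,\delta)=\Theta\big(\frac1{\delta\log(1/\delta)}\big)$.

(c) If $E$ contains $\alpha,\beta$ such that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$, then $S(E,\delta)=\Theta(1/\delta)$.

*Proof.* By Theorem 4.4 it suffices to estimate $\Lambda$. Part (a) follows from $\Lambda(E,\delta)\le\Lambda(E,0)<\infty$.

For the other parts, let $H(L)$ be the infimum of $\sum_{k\in I}1/d_k$ over sets $I$ of $L$ consecutive positive integers. Then $\Lambda(E,\delta)$ is the least $L$ with $H(L)\ge1/\delta$.

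(b) Here $d_k=\|k\alpha\|/\alpha$, and we show that $H(L)=\Theta(L\log L)$. Modulo $1$, the points $0,\alpha,\dots,L\alpha$ are at mutual distance at least $c/L$. Therefore
$$\sum_{k=1}^L\frac1{\|k\alpha\|}\le2\sum_{r=1}^L\frac L{cr}=O(L\log L).$$

Conversely, let $R\ge1$ be an integer. Dirichlet's theorem [14] gives coprime integers $\mu,\nu$ with $1\le\nu\le R$ and $|\nu\alpha-\mu|\le1/R$. Bad approximability forces $\nu\ge cR$. Modulo $1$, any $\nu$ consecutive multiples of $\alpha$ lie within $1/R$ of $\nu$ equally spaced points, one for each. So any $R$ consecutive integers include a $k$ with $\|k\alpha\|\le C/R$, where $C=1+1/(2c)$.

An interval $I$ of $L$ integers thus contains at least $\lfloor L/R\rfloor$ integers with $C/\|k\alpha\|\ge R$. Summing over $R$,
$$\sum_{k\in I}\frac C{\|k\alpha\|}\ge\sum_{R=1}^L\Big\lfloor\frac LR\Big\rfloor\ge L\log L-L.$$

(c) We show that $H(L)=\Theta(L)$. Since $d_k\le\frac12$, we have $H(L)\ge2L$.

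The function $g(x,y)=1/\max\{\|x\|,\|y\|\}$ has integral $4$ over the unit torus. Hence some point $(x,y)$ satisfies
$$\sum_{k=1}^Lg(x+k\alpha,y+k\beta)\le4L.$$
The sum is finite at this point, so it is continuous there. By Kronecker's theorem [14], the points $(l\alpha,l\beta)$, $l\ge1$, are dense in the torus. Some interval $I$ of $L$ integers therefore has $\sum_{k\in I}g(k\alpha,k\beta)\le5L$. Finally, $1/d_k\le\max\{\alpha,\beta\}\,g(k\alpha,k\beta)$. ∎

## 5 Solutions with Bounded Envy Ratio

We now measure envy relative to the agent's own utility.

**Theorem 5.1.** For every $\varepsilon\in(0,1]$ there is an instance with identical items and two weights in which every solution with envy ratio at most $1+\varepsilon$ has total subsidy at least $\big(\frac1{1216\sqrt\varepsilon}-1\big)W$.

*Proof.* Let $K=\lfloor1/(76\sqrt\varepsilon)\rfloor$. The claim is trivial if $K<2$. Otherwise, use the instance of Proposition 4.2 with
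$$E=\Big\{1,\,1+\frac1{4K}\Big\},\qquad I=\{K+1,\dots,2K\}.$$
Then $d_k\ge\frac15$ on $I$, and $\bar y\le2K$.

Take a solution with envy ratio at most $1+\varepsilon$, and define $\varphi$ as before. We may assume $\bar p\le K$. Every crowd agent has $y_i/4+p_i\ge\varphi(\frac14)/2$, and the crowd holds at least half of the weight. Averaging over all agents gives
$$\varphi(\tfrac14)\le4(\bar y/4+\bar p)\le6K.$$
Hence $U_i(i)\le\varphi(1)\le4\varphi(\frac14)\le24K$ for every $i$.

The solution is therefore $\delta$-WEF for $\delta=24\varepsilon K<\frac12$. Moreover,
$$\sum_{k\in I}\frac\delta{d_k}\le120\varepsilon K^2\le\frac{120}{76^2}<\frac1{48}.$$
Proposition 4.2 yields $\bar p>\frac{K-1}{16}-\frac12\ge\frac1{1216\sqrt\varepsilon}-1$. ∎

**Theorem 5.2.** For additive valuations with item values in $[0,1]$, arbitrary real weights $w_i\ge1$, and $\varepsilon\in(0,1]$, there is a solution with envy ratio at most $1+\varepsilon$ and
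$$s_i\le\Big(1+\frac1{\sqrt{8\varepsilon}}\Big)w_i\quad\text{for every }i.$$

*Proof.* Run the algorithm of Theorem 3.9 with $\delta=\sqrt{\varepsilon/8}$, so that $P=1+1/\sqrt{8\varepsilon}$. Replace its subsidies by $s_i=w_i(P-r_i)\in[0,Pw_i]$. This adds the same constant to every $U_i(j)$, so the solution remains $\delta$-WEF.

Taking $o=\bot$ in (5) and summing over $k$ gives $v_i(A_i)/w_i\ge r_i$. Thus $U_i(i)\ge P$, and
$$U_i(j)\le U_i(i)+\delta\le\Big(1+\frac\delta P\Big)U_i(i)\le(1+8\delta^2)\,U_i(i)=(1+\varepsilon)\,U_i(i).$$
∎

## 6 Conclusions And Future Work

For additive valuations, any fixed positive tolerance for envy makes the required subsidy per unit of entitlement independent of the numbers of agents and items. As the tolerance tends to zero, the worst-case cost is $\Theta(1/\delta)$ for additive envy and $\Theta(1/\sqrt\varepsilon)$ for the envy ratio. For a given finite set of entitlements, $\Lambda(E,\delta)$ takes the place of the gcd.

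We have not determined the leading constant for additive envy. It lies between $\frac1{16}$ and $\frac18$. Our lower bounds also let the number of agents grow as the tolerance shrinks, so the trade-off for a fixed number of agents remains open. Finally, we prove no efficiency guarantee for Algorithm 1, and it would be interesting to know how Pareto optimality changes the trade-off.
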